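# Certified Noise Tolerance of Distributionally Robust Listwise Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust Plackett–Luce (PL) objective of Wu et al. (2026) lets an adversary replace a fraction $\rho$ of each ranking label. With two candidates, its minimizer is certified: under contamination up to $\rho/(1-\rho)$, it may tie the pair but never inverts it. We ask how much of this certificate survives on a list of $K$ candidates. Uniformly over $K\ge3$ and $\rho\le1/3$, the largest contamination level that excludes inversions is
$$
\frac{1+O(\rho)}{2}\binom{K-1+1/\rho}{K-1}^{-1}.
$$
This is asymptotic to $\frac12(K-1)!\,\rho^{K-1}$ for small radii and has order $K^{-1/\rho}$ for long lists. When the clean labels are unanimous, the threshold has order $K^{\rho-2}$. The source of the decay is the PL base loss. Applying the same ambiguity set to the all-pairs logistic loss gives a convex objective with tolerance exactly $\rho/((1-\rho)(K-1))$. For contamination levels up to $1/(4(K-1))$, its trade-off between inversions and ties is within a factor $4.4$ of the best achievable by any scoring rule.

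## 1 Introduction

Preference data for language-model alignment often rank several responses to one prompt, and some of these rankings are wrong. Wu et al. (2026) address this by placing a total-variation (TV) ball of radius $\rho$ around each label. They show that the worst-case ranking sorts the current scores in ascending order, and they give optimization guarantees for the resulting loss.

Those guarantees concern how fast the objective can be minimized. This paper concerns its minimizer: *how much label corruption does a radius $\rho$ protect against?*

For two candidates the answer is simple. The worst-case term has a kink where the scores meet, so a narrow majority produces a tie. Contamination below $\rho/(1-\rho)$ therefore cannot put the worse response strictly first.

One might expect a similar guarantee for lists, up to a modest factor in $K$. In fact, for small $\rho$, each step down the list costs another factor of $\rho$. At $K=4$ and $\rho=0.05$, a setting used by Wu et al., the tolerance is below $0.044\%$, compared with $5.26\%$ for pairs.

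The reason is that the adversary's ranking removes weak candidates first, while all the strong ones are still in the softmax denominator. The kink between two weak candidates is then proportional to their softmax weight. A corrupted label can compare the same two candidates at the last stage, where it acts at full strength. The tolerance is thus governed by how small a fitted weight can be, which we determine by a discrete maximum principle.

### 1.1 Contributions

- **A sharp tolerance law.** We determine the tolerance of robust PL up to a factor $1+O(\rho)$, uniformly in $K$ (Theorem 2). For the top $k$ positions it has order $\rho^k$ (Proposition 1).
- **A second exponent for unanimous labels.** Contamination of order $K^{\rho-2}$ is necessary and sufficient to invert a pair in a unanimous ranking (Theorem 3).
- **The cost of enlarging the radius.** To tolerate contamination $\varepsilon$, robust PL must tie some reward gaps of size $\varepsilon^{1/(K-1)}/K$. On long lists it must tie arbitrarily large gaps (Theorem 4).
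- **A near-optimal convex alternative.** The robust all-pairs loss needs to tie only gaps of order $K\varepsilon$, and no scoring rule improves on this order (Theorem 5).

### 1.2 Relation to Prior Robust Preference Optimization

The objective, its decomposition and the sorting adversary are due to Wu et al. (2026). Li et al. (2026) study a pairwise counterpart. Guo et al. (2024) show in binary classification that a conditional ambiguity set can make the optimal predictor abstain. Goibert et al. (2023) study breakdown functions of consensus rankings and propose ties as a defence. Like their asymmetric criterion, ours does not count a tie as an inversion.

We know of no earlier inversion guarantee or impossibility result for robust PL with $K\ge3$. Table 1 summarizes the results, and Appendix A discusses further work.

**Table 1.** Two base losses with the same ambiguity set ($K\ge3$, $\rho\le1/3$). The last three rows are proved here. The final upper bound assumes $(K-1)\varepsilon\le1/4$.

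| Aspect | Robust PL | Robust all-pairs |
|---|---|---|
| Worst-case ranking | ascending sort | ascending sort |
| Tolerance | $\frac{1+O(\rho)}2\binom{K-1+1/\rho}{K-1}^{-1}$ | $\frac{\rho}{(1-\rho)(K-1)}$ |
| Tolerance, unanimous labels | $\Theta_\rho(K^{\rho-2})$ | at least $1/K$ |
| Largest tied gap at tolerance $\varepsilon$ | at least $\varepsilon^{1/(K-1)}/K$ | at most $4.4(K-1)\varepsilon$ |

## 2 Background: From Robust Loss to Robust Fit

Fix a prompt with candidates $[K]=\{1,\dots,K\}$. A ranking $\sigma$ lists them from best to worst, and $R_t=\{\sigma_t,\dots,\sigma_K\}$ is the set remaining at stage $t$. For scores $g\in\mathbb R^K$, the PL law and loss are
$$
P_g(\sigma)=\prod_{t=1}^K\frac{e^{g_{\sigma_t}}}{\sum_{j\in R_t}e^{g_j}},\qquad \ell_{\rm PL}(g;\sigma)=-\log P_g(\sigma).
$$

Let $\rho\in(0,1)$. The TV ball of radius $\rho$ around a point mass $\delta_\sigma$ consists of the laws $(1-\rho)\delta_\sigma+\rho A$, with $A$ arbitrary. For a base loss $\ell$ and labels with law $Q$, the pointwise robust objective is therefore
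$$
J_Q(g)=(1-\rho)\,\mathbb E_{\sigma\sim Q}\,\ell(g;\sigma)+\rho\max_\sigma\ell(g;\sigma). \tag{1}
$$
We take $\ell=\ell_{\rm PL}$ unless stated otherwise. The minimizer $\hat g(Q)$ is unique up to an additive constant (Lemma B.2). We call it the *fit*, and we call $w=\operatorname{softmax}(\hat g)$ the *fitted weights*.

## 3 Tolerance and Resolution

A *scoring rule* is any map $\hat g$ from label laws to score vectors. We use the contamination model of Huber (1964), which has the same form as the ambiguity set.

**Definition 1 (Tolerance).** A rule is *$\varepsilon$-safe* if, for all rewards $r\in\mathbb R^K$ and all laws $Q=(1-\varepsilon)P_r+\varepsilon\nu$,
$$
r_a>r_b\quad\Longrightarrow\quad \hat g_a(Q)\ge\hat g_b(Q).
$$
A violation is an *inversion*. The *tolerance* $\varepsilon^\star$ is the supremum of the safe $\varepsilon\in[0,1]$.

A rule that ties everything is safe, so we also measure ties.

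**Definition 2 (Resolution).** The *resolution* of a rule is the largest reward gap that it can miss on clean labels:
$$
\Delta^\star=\sup\{r_a-r_b:\ r\in\mathbb R^K,\ a,b\in[K],\ \hat g_a(P_r)\le\hat g_b(P_r)\}.
$$

## 4 A Floor on the Fitted Weights

For $1\le m\le K$, define
$$
\tau_m=\prod_{j=m}^{K-1}\frac{\rho j}{1+\rho j},\qquad N=\frac1{\tau_1}=\binom{K-1+1/\rho}{K-1}.
$$

**Theorem 1 (Weight floor).** For every label law $Q$ and every $\rho\in(0,1)$, the $m$ smallest fitted weights sum to at least $\tau_m$.

The full proof is in Appendix C. Lemma D.2 shows that the floor is attained up to a factor $1+O(\rho)$ for $m\ge2$.

*Remark 1 (Log-linear policies).* By Theorem 1, the fitted scores have range at most $\log N$. With one-hot features and a uniform reference policy, the centered fit lies in the parameter ball of radius $\sqrt K\log N$. Our counterexamples therefore occur inside the offline log-linear model of Wu et al.

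## 5 Tolerance Theory

### 5.1 General Rewards

**Theorem 2 (Tolerance of robust PL).** For $K\ge3$ and $0<\rho\le1/3$,
$$
\frac1{2(N-K)}\ \le\ \varepsilon^\star\ \le\ \frac{c(\rho)}{2N},\qquad c(\rho)=\frac{(1+\rho)\min\{2,\,1+5\rho\}}{(1-\rho)^3}\le 9.
$$
In particular, $\varepsilon^\star\sim\frac12(K-1)!\,\rho^{K-1}$ as $\rho\to0$ with $K$ fixed, and $\varepsilon^\star=\Theta_\rho(K^{-1/\rho})$ with $\rho$ fixed.

The upper bound comes from a near-tie at the bottom of the list. To describe higher positions, let $\varepsilon_k^\star$ be the tolerance when an inversion counts only if the wrongly promoted candidate has fewer than $k$ candidates strictly above it in the fit.

**Proposition 1 (Tolerance by depth).** For fixed $1\le k<K$, we have $\varepsilon_k^\star=\Theta_K(\rho^k)$ as $\rho\to0$.

Both proofs are in Appendix D.

*Remark 2 (Beyond PL labels).* The lower bounds use one property of the clean law: putting the better of two candidates in the earlier of their two positions never makes a ranking less likely. They therefore also protect any pair on which all components of a PL mixture agree.

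### 5.2 Unanimous Labels

Let $\sigma^\downarrow=(K,\dots,1)$. Define $\varepsilon^{\rm un}$ as the supremum of the $\varepsilon\in[0,1]$ for which the fit of every law $(1-\varepsilon)\delta_{\sigma^\downarrow}+\varepsilon\nu$ satisfies $w_1\le\dots\le w_K$.

**Theorem 3 (Unanimous tolerance).** For each $0<\rho\le1/3$ there is a constant $C_\rho$ such that, for all $K\ge2$,
$$
\tfrac23K^{\rho-2}\le\varepsilon^{\rm un}\le C_\rho K^{\rho-2}.
$$

The full proof is in Appendix E. The fit is continuous in $Q$, so the attack also works against rewards $r_j=jL$ for all large $L$. Thus the inverted reward gap can be arbitrarily large.

### 5.3 The Cost of a Safe Radius

**Theorem 4 (Resolution of robust PL).** Let $K\ge3$ and $\rho\in(0,1)$.

(a) If robust PL is $\varepsilon$-safe, then $\Delta^\star\ge\rho\ge\varepsilon^{1/(K-1)}/K$.

(b) If $\Delta^\star<\infty$, then $\rho<1/(1+\sqrt{K-1})$. For $K\ge5$, this forces
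$$
\varepsilon^\star\le\tfrac92\,(K-1)^{-(1+\sqrt{K-1})/2}.
$$

The proof is in Appendix F. For fixed $\varepsilon>0$ and large $K$, no radius gives both safety and finite resolution.

### 5.4 The Robust All-Pairs Objective

Now use in (1) the all-pairs logistic loss (Burges et al., 2005),
$$
\ell_{\rm AP}(g;\sigma)=\sum_{t<u}\log\bigl(1+e^{g_{\sigma_u}-g_{\sigma_t}}\bigr).
$$
An ascending sort maximizes all pair terms at once. The robust loss is convex, takes $O(K^2)$ scalar operations given the scores, and equals robust PL at $K=2$.

**Theorem 5 (Near-optimal trade-off).** Let $K\ge2$, $0<\rho\le1/3$ and $\lambda=\rho/(1-\rho)$.

(a) The robust all-pairs fit has $\varepsilon^\star=\lambda/(K-1)$, and it is safe at this level.

(b) If $\lambda\le1/4$, its resolution is at most $2\operatorname{artanh}(2\lambda)\le4.4\lambda$.

(c) For $0<\varepsilon<1$, every $\varepsilon$-safe scoring rule has $\Delta^\star\ge(K-1)\log\frac1{1-\varepsilon}$.

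Hence, when $(K-1)\varepsilon\le1/4$, the choice $\lambda=(K-1)\varepsilon$ gives resolution within a factor $4.4$ of the optimum over all $\varepsilon$-safe rules.

The full proof is in Appendix F.

## 6 Numerical Values

**Table 2.** Tolerance at $\rho=0.05$, evaluated from Theorems 2 and 5. Intervals are rounded outward.

| $K$ | Robust PL | Robust all-pairs |
|---|---|---|
| 2 | $1/19$ | $1/19$ |
| 3 | $[2.1,\,3.4]\times10^{-3}$ | $1/38$ |
| 4 | $[2.8,\,4.4]\times10^{-4}$ | $1/57$ |
| 8 | $[5.6,\,8.7]\times10^{-7}$ | $1/133$ |

## 7 Conclusion

For lists, the radius of the robust PL objective is far larger than the contamination it certifies. The certified level is about $1/(2N)$, and enlarging the radius restores safety only at a high cost in ties. With the all-pairs base loss, the same ambiguity set gives an order-optimal trade-off when $K\varepsilon$ is small.

**Limitations.** The results concern worst-case population fits with free scores on a fixed list. They do not address statistical efficiency or parameter sharing across prompts, and they do not contradict the empirical gains reported by Wu et al. The upper bounds in Theorems 2 and 3 assume $\rho\le1/3$.

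## References

- A. Agarwal, S. Agarwal, S. Khanna, P. Patil. Rank aggregation from pairwise comparisons in the presence of adversarial corruptions. ICML, 2020.
- H. Bondell, B. Reich. Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. *Biometrics*, 2008.
- C. Burges et al. Learning to rank using gradient descent. ICML, 2005.
- S. R. Chowdhury, A. Kini, N. Natarajan. Provably robust DPO: Aligning language models with noisy feedback. ICML, 2024.
- D. R. Cox. Regression models and life-tables. *JRSS B*, 1972.
- M. Goibert, C. Calauzènes, E. Irurozki, S. Clémençon. Robust consensus in ranking data analysis: Definitions, properties and computational issues. ICML, 2023.
- A. Goswami. Beyond group size: The spectral geometry of Plackett–Luce supervision. arXiv:2611.38105, 2026.
- H. Guo, G. Y. Yi, B. Wang. Learning from noisy labels via conditional distributionally robust optimization. NeurIPS, 2024.
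- M. Hollander, F. Proschan, J. Sethuraman. Functions decreasing in transposition and their applications in ranking problems. *Ann. Statist.*, 1977.
- P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.
- Li et al. Oracle-robust online alignment for large language models. Preprint, 2026.
- R. D. Luce. Semiorders and a theory of utility discrimination. *Econometrica*, 1956.
- R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.
- A. Siththaranjan, C. Laidlaw, D. Hadfield-Menell. Distributional preference learning: Understanding and accounting for hidden context in RLHF. ICLR, 2024.
- X. Wu, J. Qian, P. Liu, V. Aggarwal, J. Chen. Distributionally robust listwise preference optimization. arXiv:2607.01715, 2026.

## A Additional Related Work

Chowdhury et al. (2024) treat random flips of pairwise labels, and Agarwal et al. (2020) treat adversarially corrupted comparisons. Goswami (2026) compares the Fisher information of PL with its pairwise analogue on clean data.

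Several ideas used below are classical. Penalties built from sorted coordinates create ties (Bondell and Reich, 2008). The transposition argument in Lemma B.3 follows Hollander et al. (1977), and the cumulative-hazard form of the gradient is familiar from the model of Cox (1972). Pairwise logistic fits order candidates by Borda count (see Siththaranjan et al., 2024). Theorem 5(c) quantifies the observation of Luce (1956) that indistinguishability is not transitive.

## B Notation and Basic Lemmas

Write $w(R)=\sum_{j\in R}w_j$ and
$$
\Lambda_j(\sigma)=\sum_{t:\,j\in R_t}\frac1{w(R_t)},\qquad\text{so that}\qquad \partial_j\ell_{\rm PL}=w_j\Lambda_j-1 .
$$
A ranking is *ascending* if its scores are nondecreasing. A *tie class* is a maximal set of candidates with equal scores. Weights are *sorted* if $w_1\le\dots\le w_K$, and we then write $T_m=w([m])$ and $T_0=0$.

Let $\sigma^{ab}$ be $\sigma$ with $a$ and $b$ exchanged. A law $P$ *favors $a$ over $b$* if $P(\sigma)\ge P(\sigma^{ab})$ whenever $a$ precedes $b$ in $\sigma$.

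**Lemma B.1 (Transpositions).** If $a$ precedes $b$ in $\sigma$, then $P_g(\sigma)-P_g(\sigma^{ab})$ has the sign of $g_a-g_b$.

*Proof.* The products of the numerators agree. The remaining sets differ exactly at the stages after the position of $a$, up to and including that of $b$. At these stages $\sigma$ has $b$ where $\sigma^{ab}$ has $a$. ∎

Thus $P_r$ favors $a$ over $b$ when $r_a\ge r_b$. Also, the maximizers of $\ell_{\rm PL}$ are exactly the ascending rankings, as in Wu et al. The same is true of $\ell_{\rm AP}$.

**Lemma B.2 (Optimality condition).** For either base loss, the centered fit is unique and continuous in $Q$. A vector $g$ is a fit if and only if there is a law $A$ on its ascending rankings such that $\mathbb E_\mu\nabla\ell(g;\sigma)=0$, where $\mu=(1-\rho)Q+\rho A$. For PL this reads
$$
\mathbb E_\mu\Lambda_j=1/w_j\qquad(j\in[K]). \tag{2}
$$

*Proof.* On $\{\sum_j g_j=0\}$, the function $J_Q$ is strictly convex and at least $\rho(\max g-\min g)$. The value $J_Q(0)$ does not depend on $Q$. So there is a unique minimizer, and it lies in a compact set independent of $Q$. Joint continuity of $J$ then gives continuity of the minimizer. The characterization holds because the subdifferential of a finite maximum of smooth convex functions is the convex hull of the active gradients. ∎

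**Lemma B.3 (Pair comparison).** Suppose $w_a<w_b$, and put $D=w_a\Lambda_a-w_b\Lambda_b$.

(i) If $P$ favors $a$ over $b$, then $\mathbb E_PD\le0$.

(ii) On every ascending ranking, $D<-w_b$.

Consequently, if $Q$ favors $a$ over $b$, then its fit has $w_a\ge w_b$.

*Proof.* For (i), let $f(g)=\mathbb E_P\ell_{\rm PL}(g;\sigma)$, and let $g^{ab}$ be $g$ with the two coordinates exchanged. By Lemma B.1,
$$
f(g)-f(g^{ab})=\sum_{\sigma:\ a\text{ precedes }b}\bigl(P(\sigma)-P(\sigma^{ab})\bigr)\bigl(\ell_{\rm PL}(g;\sigma)-\ell_{\rm PL}(g;\sigma^{ab})\bigr)\ge0 .
$$
Convexity gives $0\ge\langle\nabla f(g),g^{ab}-g\rangle=(g_b-g_a)\,\mathbb E_PD$.

For (ii), $a$ precedes $b$, so $D<-w_b(\Lambda_b-\Lambda_a)\le-w_b$. The last claim follows because (2) gives $\mathbb E_\mu D=0$. ∎

**Cut identities.** For sorted fitted weights, put
$$
F_m(\sigma)=\sum_{j\le m}w_j\Lambda_j=\sum_t\frac{w(R_t\cap[m])}{w(R_t)}.
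$$
By (2), $\mathbb E_\mu F_m=m$. If $\sigma$ begins with $K,\dots,m+1$, then
$$
F_m(\sigma)=m+T_m\sum_{j>m}1/T_j. \tag{3}
$$
The first $j$ candidates of an ascending ranking have total weight $T_j$. Since $w(R_t)\le1$, every ascending ranking satisfies
$$
F_m(\sigma)\ge\sum_{j=0}^{m-1}(T_m-T_j). \tag{4}
$$

**Properties of $\tau$.** Set $\tau_0=0$. The sequence is strictly convex, because for $1\le m<K$,
$$
\tau_{m+1}-\tau_m=\frac{\tau_m}{\rho m}>\frac{\tau_m}{1+\rho(m-1)}=\tau_m-\tau_{m-1}.
$$
The relation $\rho m\,\tau_{m+1}=(1+\rho m)\tau_m$ gives, by telescoping and by induction respectively,
$$
(1-\rho)\sum_{j>m}\frac1{\tau_j}=\frac{\rho m}{\tau_m}-\rho K,\qquad \sum_{j<m}\tau_j=\frac{\rho(m-1)}{1+\rho}\,\tau_m. \tag{5}
$$
Hence $z_m=\rho+(1-\rho)/\tau_m$ satisfies
$$
z_K=1,\qquad \rho m z_m=(1-\rho)\sum_{j>m}z_j+\rho m. \tag{6}
$$
With $s=1/\rho$, Bernoulli's inequality gives $\bigl(\frac{j+s}{j+s-1}\bigr)^s\le1+\frac sj\le\bigl(\frac{j+1}j\bigr)^s$. Multiplying over $m\le j<K$ yields
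$$
\Bigl(\frac mK\Bigr)^s\le\tau_m\le\Bigl(\frac{m-1+s}{K-1+s}\Bigr)^s. \tag{7}
$$

## C Full Proof of the Weight Floor (Theorem 1)

Relabel the candidates so that the weights are sorted. Suppose that $\kappa=\min_{1\le m\le K}T_m/\tau_m$ is less than $1$, and let $m$ attain the minimum. Then $m<K$, and
$$
w_{m+1}-w_m=T_{m+1}-2T_m+T_{m-1}\ge\kappa(\tau_{m+1}-2\tau_m+\tau_{m-1})>0.
$$
So every ascending ranking lists $[m]$ first. Each of its first $m$ stages contributes at most $T_m$ to $F_m$, and later stages contribute nothing. Thus $\mathbb E_AF_m\le mT_m$.

In an arbitrary ranking, a remaining set $R$ of size $j>m$ has $w(R\setminus[m])\ge T_j-T_m$ and $w(R\cap[m])\le T_m$. It therefore contributes at most $T_m/T_j$. Each of the other $m$ stages contributes at most $1$. So the right side of (3) bounds $F_m$ on every ranking.

Substituting both bounds into $\mathbb E_\mu F_m=m$ gives
$$
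\rho m(1-T_m)\le(1-\rho)\sum_{j>m}\frac{T_m}{T_j}\le(1-\rho)\sum_{j>m}\frac{\tau_m}{\tau_j}=\rho m-\rho K\tau_m.
$$
The second step uses the choice of $m$, and the third uses (5). Hence $mT_m\ge K\tau_m$, which contradicts $m<K$ and $T_m<\tau_m$. ∎

## D General Rewards: Full Proofs

### D.1 Lower bound in Theorem 2

Let $Q=(1-\varepsilon)P+\varepsilon\nu$, where $P$ favors $a$ over $b$, and suppose that $w_a<w_b$. By (2) and Lemma B.3,
$$
\rho w_b<(1-\rho)\,\varepsilon\max_\sigma D(\sigma). \tag{8}
$$
If $R$ contains $a$ but not $b$, then Theorem 1 gives
$$
\frac{w_a}{w(R)}\le\frac{w_a+w_b}{w(R)+w_b}\le\frac{2w_b}{\tau_{|R|+1}}.
$$
The remaining sets of a ranking have distinct sizes. By (5),
$$
D\le w_a(\Lambda_a-\Lambda_b)\le2w_b\sum_{j=2}^K\frac1{\tau_j}=\frac{2\rho(N-K)}{1-\rho}\,w_b.
$$
Now (8) yields $\varepsilon>1/(2(N-K))$. ∎

### D.2 Upper bound in Theorem 2

For $2\le n\le K$, let $Q_{n,\varepsilon}$ give mass $(1+\varepsilon)/2$ to $\sigma^\downarrow$, and the remaining mass to $\sigma^\downarrow$ with $n$ and $n-1$ exchanged. This law favors $j+1$ over $j$ for every $j$, so its fitted weights are sorted.

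**Lemma D.1 (Near-tie instance).** Consider the fit of $Q_{n,\varepsilon}$.

(i) If $w_{n-1}<w_n$, then some $\varepsilon$-contaminated PL law has an inversion whose promoted candidate has at most $K-n$ candidates strictly above it.

(ii) If $\{n-1,n\}$ is a tie class, then $\displaystyle\varepsilon\le\frac\rho{1-\rho}\cdot\frac{T_{n-1}}{1-T_{n-1}}$.

*Proof.* For (i), take $r_{n-1}=nL+1/L$, and $r_j=jL$ for $j\ne n-1$. As $L\to\infty$, the law $(1-\varepsilon)P_r+\varepsilon\delta_{\sigma^\downarrow}$ tends to $Q_{n,\varepsilon}$. By continuity, for large $L$ its fit puts $n$ strictly above $1,\dots,n-1$, although $r_{n-1}>r_n$.

For (ii), the difference $\Lambda_{n-1}-\Lambda_n$ has mean $\varepsilon/T_{n-1}$ under the labels. It has absolute value $1/(1-T_{n-1})$ on ascending rankings, and mean zero under $\mu$. ∎

**Lemma D.2 (Weight ceiling).** Let $K\ge3$, $\rho\le1/3$ and $\gamma=\min\{2,1+5\rho\}$. For every $\varepsilon\in[0,1]$, the fit of $Q_{2,\varepsilon}$ satisfies $T_2\le2\rho$ and
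$$
T_m\le\frac{\gamma\,\tau_m}{1-\rho}\qquad(2\le m<K).
$$

*Proof.* For $2\le m<K$, both label rankings satisfy (3). Combining this with (4) and $\mathbb E_\mu F_m=m$ gives
$$
\frac{\rho m}{T_m}\ge(1-\rho)\sum_{m<j<K}\frac1{T_j}+(1-\rho+\rho m)-\rho\sum_{j<m}\frac{T_j}{T_m}. \tag{9}
$$
Sorted weights satisfy $T_j/T_m\le j/m$ for $j\le m$. Taking $m=2$ in (9) therefore gives $T_2\le2\rho$. The same inequality shows that
$$
\theta:=\max_{2\le m<K}\ \frac{\rho}{1-\rho+\rho m}\sum_{j<m}\frac{T_j}{T_m}<\frac12 .
$$

The last two terms of (9) sum to at least $(1-\theta)(1-\rho+\rho m)$. Comparing with (6), downward induction gives $1/T_m\ge(1-\theta)z_m$. Hence
$$
T_m\le C\tau_m\quad(2\le m<K),\qquad C=\frac1{(1-\rho)(1-\theta)}\ge1+\rho.
$$

We now use this to improve the bound on $\theta$. By $T_1\le T_m$, Theorem 1 and (5),
$$
\sum_{j<m}\frac{T_j}{T_m}\le1+C\,\frac{\rho(m-1)}{1+\rho}\le\frac{C}{1+\rho}(1-\rho+\rho m).
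$$
Thus $\theta\le\rho C/(1+\rho)$, that is, $\theta(1-\theta)\le\rho/(1-\rho^2)$. Since $\theta<1/2$,
$$
\frac1{1-\theta}\le\min\{2,\ 1+4\theta(1-\theta)\}\le\gamma. \qquad∎
$$

*Proof of the upper bound.* Suppose that the fit of $Q_{2,\varepsilon}$ has $w_1=w_2=x$. Let $[n]$ be the tie class of these candidates. We first show that $n=2$.

If $n\ge3$, put $G=(\Lambda_1+\Lambda_2)/2-\Lambda_n$ and $H=\sum_{j=1}^{n-1}1/j\ge3/2$. On both label rankings, $G=(H-1/2)/x$. An ascending ranking lists $[n]$ first, and $w(R_t)\ge(n-t+1)x$ for $t\le n$. On such a ranking, $G\ge-H/x$. Since $\mathbb E_\mu G=0$, we obtain $(1-\rho)(H-1/2)\le\rho H$. This requires $\rho\ge2/5$, a contradiction.

So $\{1,2\}$ is a tie class. Lemma D.2 gives $x\le\rho$ and $x\le\gamma\tau_2/(2(1-\rho))$, where $\tau_2=(1+\rho)/(\rho N)$. By Lemma D.1(ii),
$$
\varepsilon\le\frac{\rho x}{(1-\rho)(1-x)}\le\frac{\gamma(1+\rho)}{2(1-\rho)^3N}=\frac{c(\rho)}{2N}.
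$$
The right side is less than $1$, because $N\ge10$. For every larger $\varepsilon\le1$ we must have $w_1<w_2$, and Lemma D.1(i) supplies an inversion. ∎

### D.3 Tolerance by depth (Proposition 1)

Put $n=K-k+1$. If $b$ has fewer than $k$ candidates strictly above it, then Theorem 1 gives $w_b\ge\tau_n/n=\Omega_K(\rho^{k-1})$. Since $D\le w_a\Lambda_a\le K$, inequality (8) shows that $\varepsilon_k^\star=\Omega_K(\rho^k)$.

For the converse, suppose that the fit of $Q_{n,\varepsilon}$ has $w_{n-1}=w_n$. For $1\le m<K$ with $m\ne n-1$, both label rankings satisfy $F_m\ge m+T_m/T_{m+1}$. Hence
$$
T_m/T_{m+1}\le\rho m/(1-\rho).
$$
Multiplying over $m\ge n$ gives $T_n=O_K(\rho^{k-1})$.

For small $\rho$ these ratios are below $1/2$, so $w_{m+1}>T_m$ for $m\ne n-1$. Thus $\{n-1,n\}$ is a tie class and $T_{n-1}\le\frac23T_n$. Lemma D.1(ii) now gives $\varepsilon=O_K(\rho^k)$. For larger $\varepsilon$, Lemma D.1(i) applies. ∎

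## E Unanimous Labels: Full Proof (Theorem 3)

Write $s=1/\rho$.

**Lower bound.** Suppose that $a>b$ and $w_a<w_b$. The increments $1/w(R_t)$ increase with $t$, so $\Lambda_a\le(1-1/K)\Lambda_b$ whenever $a$ precedes $b$. This covers $\sigma^\downarrow$ and every ascending ranking. By (2),
$$
1=\mathbb E_\mu w_a\Lambda_a\le1-\frac1K+(1-\rho)\varepsilon\max_\sigma w_a\Lambda_a.
$$
A set of size $j$ containing $a$ has weight at least $\max\{w_a,(j/K)^s\}$, by Theorem 1 and (7). Therefore
$$
w_a\Lambda_a\le\int_0^\infty\min\{1,w_a(K/t)^s\}\,dt=\frac{Kw_a^\rho}{1-\rho}.
$$
Theorem 1 also gives $w_a\le1-\tau_{K-1}\le1/(\rho K)$. Together these yield $\varepsilon\ge\rho^\rho K^{\rho-2}\ge\frac23K^{\rho-2}$.

**Upper bound.** It suffices to treat $K$ large in terms of $\rho$. Let $\varepsilon\le1/K$ and $a=\lceil\alpha K\rceil$, where $\alpha=\alpha(\rho)\in(0,1/4)$ is chosen in Step 2. Let $\nu$ be the point mass on $\sigma^\downarrow$ with $a$ moved to the last position.

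Assume that the fit is sorted. We show that $\varepsilon=O_\rho(K^{\rho-2})$. This bound is $o(1/K)$, so the theorem follows.

*Step 1: a ceiling.* Put $\rho'=\rho+(1-\rho)\varepsilon\le2\rho$, and let primes denote quantities defined with $\rho'$. Apply (3), (4) and the bound $F_m\ge0$ under $\nu$. Since $\sum_{j=0}^{m-1}(1-T_j/T_m)\ge m/2$,
$$
\frac{\rho'm}{T_m}\ge(1-\rho')\sum_{j>m}\frac1{T_j}+\frac{\rho'm}4\qquad(1\le m<K).
$$
Downward induction with (6) gives $1/T_m\ge z_m'/4$. By (7), $T_m\le12\tau_m'\le12(s'm/K)^{s'}$. As $0\le s-s'\le s^2/K$, we obtain
$$
T_m\le C_1(m/K)^s,\qquad C_1=12s^se^{s^2}. \tag{10}
$$

*Step 2: the tie class of $a$ is small.* By sortedness and (10),
$$
Kw_a\le KT_{2a}/a\le C_12^s(2\alpha)^{s-1}.
$$
Choose $\alpha$ so that this is at most $1/4$. The candidates strictly heavier than $a$ then have total weight at least $3/4$. If the tie class of $a$ has size $n$, the values $\Lambda_i$ within it differ by at most $\frac43(n-1)$ on every ascending ranking.

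Suppose $n\ge3$, and let $i<i'$ be the smallest and largest members of the class other than $a$. Both label rankings put $i'$ at least $n-2$ positions before $i$, so $\Lambda_i-\Lambda_{i'}\ge n-2$ on them. By (2), $(1-\rho)(n-2)\le\frac43\rho(n-1)$, which gives $n\le4$.

Hence $\Lambda_a-\Lambda_{a-1}\ge-4$ on every ascending ranking. If $w_{a-1}<w_a$, this difference is in fact positive.

*Step 3: comparing $a$ with $a-1$.* On $\sigma^\downarrow$, Theorem 1 and (7) give
$$
\Lambda_a-\Lambda_{a-1}=-1/T_{a-1}\ge-(2/\alpha)^s.
$$
On the corrupted ranking,
$$
\Lambda_a-\Lambda_{a-1}=\sum_{j=0}^{a-2}\frac1{w_a+T_j}\ge\frac{K^{2-\rho}}{1+C_1},
$$
because (10) gives $w_a+T_j\le(1+C_1)/K$ for $j\le K^{1-\rho}$. Therefore
$$
0\ge\frac1{w_a}-\frac1{w_{a-1}}=\mathbb E_\mu(\Lambda_a-\Lambda_{a-1})\ge\frac{(1-\rho)\varepsilon K^{2-\rho}}{1+C_1}-(2/\alpha)^s-4. \qquad∎
$$

## F Resolution: Full Proofs

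Let $e_j$ be the $j$th coordinate vector. Raising $r_j$ by $d>0$ multiplies the numerator of $P_r(\sigma)$ by $e^d$ and decreases no denominator. Thus $P_r\ge e^{-d}P_{r+de_j}$ pointwise, and there is a law $\nu$ with
$$
P_r=e^{-d}P_{r+de_j}+(1-e^{-d})\nu. \tag{11}
$$

### F.1 Robust PL (Theorem 4)

(a) Apply (11) with $r=0$ and $e^{-d}=1-\rho$. At $g=0$ every ranking is ascending, and the uniform law $P_0$ satisfies (2). So the fit of $P_{de_1}$ is constant, and $\Delta^\star\ge d\ge\rho$.

If $\rho>1/3$, the second inequality is immediate. Otherwise, Theorem 2 gives
$$
\varepsilon\le\frac9{2N}\le\frac92(K-1)!\,\rho^{K-1}\le(K\rho)^{K-1}.
$$

(b) Take $r_j=jL$ with $L>\Delta^\star$. The fit of $P_r$ is strictly increasing, so $A$ is the point mass on $\sigma^\uparrow=(1,\dots,K)$. Letting $L\to\infty$ gives sorted positive weights that satisfy (2) with $\mu=(1-\rho)\delta_{\sigma^\downarrow}+\rho\delta_{\sigma^\uparrow}$. Hence
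$$
0\le\frac1{w_{K-1}}-\frac1{w_K}=\frac{1-\rho}{1-w_K}-\frac\rho{w_K},\qquad \frac1{w_K}>1-\rho+\rho\Bigl(K-1+\frac1{w_K}\Bigr).
$$
The first relation gives $w_K\ge\rho$. The second then gives $(1-\rho)/\rho>1+\rho(K-2)$, which is $(1-\rho)^2>\rho^2(K-1)$.

Thus $1/\rho>s_0:=1+\sqrt{K-1}$, and $s_0\ge3$ when $K\ge5$. Since $N$ increases with $1/\rho$, inequality (7) gives
$$
N\ge\Bigl(\frac{K-1+s_0}{s_0}\Bigr)^{s_0}\ge(K-1)^{s_0/2}.
$$
Theorem 2 completes the proof. ∎

### F.2 Robust all-pairs loss (Theorem 5)

Let $\phi$ be the logistic function. Let $\beta_j(\sigma)$ count the candidates ranked below $j$, and put $B_j=\mathbb E_Q\beta_j$. Lemma B.2 reads
$$
\sum_{i=1}^K\phi(g_j-g_i)-\tfrac12=(1-\rho)B_j+\rho\,\mathbb E_A\beta_j.
$$
Across candidates, the left side is strictly increasing in $g_j$. On ascending rankings, $g_b>g_a$ implies $\beta_a-\beta_b\ge1$, and tie classes occupy consecutive positions. Therefore
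$$
g_b>g_a\ \Longrightarrow\ B_b-B_a>\lambda, \tag{12}
$$
$$
a,b\text{ in a tie class of size }n\ \Longrightarrow\ |B_a-B_b|\le\lambda(n-1). \tag{13}
$$
Under $P_r$, candidate $j$ precedes $i$ with probability $\phi(r_j-r_i)$ (Luce, 1959). So $\mathbb E_{P_r}\beta_j=\sum_i\phi(r_j-r_i)-\frac12$.

(a) If $r_a\ge r_b$, then $B_b-B_a\le\varepsilon(K-1)$ under any $\varepsilon$-contamination. By (12), the fit is safe whenever $\varepsilon(K-1)\le\lambda$.

For sharpness, contaminate $Q_{2,0}$ with the ranking $(2,K,\dots,3,1)$, read as $(2,1)$ when $K=2$. The consecutive differences $B_{j+1}-B_j$ are the first $K-1$ terms of
$$
\varepsilon(K-1),\qquad \tfrac{3-\varepsilon}2-\varepsilon(K-1),\qquad 1,\ 1,\ \dots
$$
Since $\lambda\le1/2$, they all exceed $\lambda$ when $\varepsilon$ is slightly above $\lambda/(K-1)$. Then (13) excludes ties, and (12) gives $g_2>g_1$. Approximating $Q_{2,0}$ by PL laws with $r_1>r_2$, as in Lemma D.1, produces an inversion.

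For the unanimous entry of Table 1, note that $a>b$ implies $B_b-B_a\le\varepsilon K-1$, and apply (12).

(b) By (a), clean labels produce no inversions, so it suffices to bound the reward range of a tie class. Let the class have size $n$. Let $a$ and $b$ have its largest and smallest rewards, and put $\Delta=r_a-r_b$.

Every term of $B_a-B_b=\sum_i[\phi(r_a-r_i)-\phi(r_b-r_i)]$ is nonnegative. For $i$ in the class, the term equals
$$
\tfrac12\tanh\frac{r_a-r_i}2+\tfrac12\tanh\frac{r_i-r_b}2\ \ge\ \tfrac12\tanh\frac\Delta2,
$$
by subadditivity of $\tanh$ on $[0,\infty)$. Now (13) gives $\tanh(\Delta/2)\le2\lambda$. For $\lambda\le1/4$, convexity gives $2\operatorname{artanh}(2\lambda)\le4\lambda\log3\le4.4\lambda$.

(c) Let $d=\log\frac1{1-\varepsilon}$, and take $r_j=jd'$ with $0<d'<d$. By (11), for each $j<K$ the law $P_r$ is an $\varepsilon$-contamination of $P_{r+de_j}$. Under the rewards $r+de_j$, candidate $j$ is strictly better than $j+1$.

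Safety therefore forces $\hat g_j(P_r)\ge\hat g_{j+1}(P_r)$ for every $j<K$. Hence $\hat g_K(P_r)\le\hat g_1(P_r)$, and $\Delta^\star\ge(K-1)d'$. Letting $d'\uparrow d$ finishes the proof. ∎
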